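# Amplifying Imperfect Witnesses: When Many Confounded Instruments Identify a Causal Effect in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Witness Protection Program of Silva and Evans bounds a causal effect using an instrument that may depend on the hidden confounder to a limited degree. We ask whether many such instruments can do the work of a perfect one. Consider $k$ binary instruments that are independent given an arbitrary confounder, which may change each of their probabilities by a relative amount $\rho$. None need be valid, treatment effects may vary freely, and direct effects with interactions of order $o(k)$ are allowed.

If the treatment follows the instruments whenever fewer than $\theta k$ of them dissent, the sharp bounds on the average causal effect shrink exponentially in $k$ for $\rho<\theta$, and can become vacuous for $\rho>\theta$. For balanced instruments and a logistic first stage with log odds ratio $\lambda$, the bounds shrink for $\rho\le\frac\lambda4(1-2\sqrt\lambda)$ and can be vacuous for $\rho\ge\tanh(\lambda/4)$. Our confidence intervals in these settings need samples of size exponential in $k$.

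Suppose in addition that the instruments are marginally independent fair coins, have no direct effects, and determine the treatment by a rule that no small coalition can make nearly certain. Then every $\rho<1$ can be tolerated, with a sample size that does not depend on $k$. Without conditional independence, the worst-case bounds do not shrink for any first stage.

## 1. Contribution

We give conditions under which the average causal effect (ACE) of a binary treatment $X$ on a binary outcome $Y$,

$$\mathrm{ACE}=P(Y=1\mid do(X=1))-P(Y=1\mid do(X=0)),$$

can be recovered from instruments that are all confounded.

Silva and Evans (2014) bound the ACE using a covariate $W$, called a *witness*, as an approximate instrument. They replace independence between $W$ and the hidden confounder $U$ by

$$\underline\beta\,P(U)\le P(U\mid W=w)\le\bar\beta\,P(U).\tag{1}$$

This relaxation is expensive. In their simulations, moving from $\underline\beta=\bar\beta=1$ to $(0.9,1.1)$ adds about $0.3$ to the width of the interval. Their search can return several witnesses, but each is analysed separately. This leaves open whether the cost of (1) must be paid however many witnesses there are.

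We show that the cost can vanish when the witnesses are independent given $U$ and are collectively strong. There are three main results.

* **A sharp threshold.** Suppose that a large enough agreement among the witnesses decides the treatment. We find the exact amount of confounding at which the limiting worst-case width jumps from zero to one. For a majority vote of balanced witnesses, the critical odds ratio between $U$ and a witness is nine (Theorem 3).
* **A converse to Cornfield's argument.** Suppose that the witnesses are balanced and the first stage is logistic. Confounding that is strong enough to explain the first stage can make the witnesses useless. To first order in the logistic coefficient, any weaker confounding leaves the ACE identified in the limit (Theorem 5).
* **Sample size free of the number of witnesses.** For marginally independent fair witnesses without direct effects, bounded weights remove the bias for any $\rho<1$. This holds for every assignment rule that stays uncertain when a few witnesses are fixed (Theorem 7).

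Section 2 reviews earlier work and shows why witnesses cannot be combined one at a time. Section 3 sets out the model and the method. Section 4 states the thresholds, and Section 5 treats marginally independent witnesses. Proofs are collected in Appendix A.

## 2. Background: Invalid Instruments and Weak Random Sources

Without assumptions, the ACE lies in an interval of width one (Manski, 1990). A valid instrument narrows this interval (Balke and Pearl, 1997). It gives a point if some values of the instrument make each treatment certain, which is known as identification at infinity (Heckman, 1990). When effects are unrestricted, a strength condition of this kind is needed in general, even for perfect instruments.

One line of work on imperfect instruments limits the violation and reports bounds (Ramsahai, 2012; Silva and Evans, 2014; Miklin et al., 2021; Watson et al., 2024). Another obtains a point by adding structure:

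* a majority or plurality of exactly valid instruments (Kang et al., 2016; Guo et al., 2018; Hartford et al., 2020; Kuang et al., 2020);
* a linear model in which violations are uncorrelated with instrument strength (Kolesár et al., 2015; Bowden et al., 2015);
* additive effects together with heteroscedasticity (Tchetgen Tchetgen et al., 2021).

We assume none of these. Identification at infinity does not carry over directly either. Unanimity among $k$ witnesses may make the treatment certain, but it can distort the law of $U$ by a factor exponential in $k$.

The closest causal work concerns regression discontinuity designs. Rokkanen (2015) extrapolates away from a cutoff using noisy measurements of a latent factor. Eckles et al. (2020) take a scalar running variable with a known noise law, such as a binomial law, and choose weights on each side of the cutoff to balance the latent variable. Balancing a hidden variable by weighting its noisy measurement is their idea, and our weights have the same purpose. Here each witness may be confounded differently, compliance may depend on $U$, and the question is when the effect in the whole population is recovered. We know of no earlier threshold for this question.

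Condition (1) resembles the definition of a weak random source of Santha and Vazirani (1986). They showed that the bias of dependent, slightly biased bits cannot be removed by any function of those bits. The following causal version uses the bounded-density construction of Reingold et al. (2004).

**Proposition 1.** *Let $0<\rho<1$. Let $W$ be uniform on $\{0,1\}^k$, let $P(X\mid W)$ be arbitrary, and let $Y$ be a fair coin independent of $(W,X)$. There are two causal models with this observed law whose ACEs differ by at least $\rho/(1+\rho)$. In both, $W$ has no direct effect on $Y$, and*

$$|2P(W_j=1\mid U,W_A)-1|\le\rho\qquad\text{for all }j\text{ and all }A\not\ni j.$$

In these models every witness satisfies (1) with constants $1\pm\rho$, conditionally on any set of other witnesses. Intersecting all the bounds that follow from those constraints and the exclusion restriction therefore leaves a width of at least $\rho/(1+\rho)$, for every $k$. A joint assumption is required.

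## 3. Methodology: Combining Witnesses

### 3.1 The Model

We observe the law $P$ of binary variables $W=(W_1,\dots,W_k)$, $X$ and $Y$. The hidden variable $U$ takes values in an arbitrary space. The treatment depends on $(W,U)$ in any way. The outcome mechanism is

$$\eta_x(w,U)=P(Y=1\mid do(X=x),W=w,U),$$

and $U$ contains all confounders, so that $P(Y=1\mid X,W,U)=\eta_X(W,U)$. With $\psi_x=E\,\eta_x(W,U)$, the ACE is $\psi_1-\psi_0$.

Fix $0<\rho<1$, an integer $d\ge0$ and positive reference values $q_j(0),q_j(1)$. A *model* is a system as above that satisfies three assumptions.

**(A1)** $W_1,\dots,W_k$ are independent given $U$.

**(A2)** $|P(W_j=x\mid U)/q_j(x)-1|\le\rho$ for all $j$ and $x$.

**(A3)** For each $x$ and each value of $U$, the function $\eta_x(\cdot,U)$ is a polynomial of degree at most $d$ in $w$.

Condition (1) for each witness is (A2) with

$$\rho=\frac{\bar\beta-\underline\beta}{\bar\beta+\underline\beta},\qquad q_j(x)=\frac{\bar\beta+\underline\beta}2\,P(W_j=x).$$

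Together, (A1) and (A2) say that each witness contains some noise of its own, which is not observed separately. We call the witnesses *balanced* if every $q_j(x)=1/2$. The odds of a balanced witness then differ between two values of $U$ by a factor of at most

$$\Gamma=\Big(\frac{1+\rho}{1-\rho}\Big)^2.$$

In (A3), $d=0$ is the exclusion restriction. Taking $d=1$ allows every witness an additive direct effect that varies with $U$. This limits the form of direct effects, whereas Silva and Evans limit their size. We do not need the conditional independences by which they select witnesses.

Write $\operatorname{width}(P)$ for the diameter of the set of ACEs of all models with observed law $P$. This is the width of the sharp bounds. We also use

$$D_x(w)=\#\{j:w_j\ne x\},\qquad K=\sum_{i\le d}\binom ki\Big(\frac4\rho\Big)^i .$$

Thus $D_x$ counts the witnesses that dissent from $x$. We have $K=1$ if $d=0$, and $K=e^{o(k)}$ if $\rho$ is fixed and $d=o(k)$.

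### 3.2 Explicit Bounds

The gain comes from combining observations at different values of $W$, as in the "cross-W" constraints of Silva and Evans. The simplest case has a closed form.

**Proposition 2.** *Let $d=0$. Let $F\subseteq\{0,1\}^k$ be closed under switching a coordinate to $x$, and suppose that $X=x$ whenever $W\in F$. Let $\Phi(p_1,\dots,p_k)$ be the multilinear polynomial giving the probability of $F$ when the coordinates independently equal $x$ with probabilities $p_j$. Let $\omega(w)$ be its value at $p_j=1\{w_j=x\}/((1+\rho)q_j(x))$. Then*

$$E[\omega(W)Y]\le\psi_x\le1-E[\omega(W)(1-Y)].$$

*This interval has length at most $1-\Phi(a,\dots,a)$, where $a=(1-\rho)/(1+\rho)$.*

For a majority of three balanced witnesses with $\rho<1/3$, unanimous votes receive negative weight. They over-represent the values of $U$ that favour treatment, and subtracting them corrects the split votes. For a majority of nine with $\rho=0.1$, Proposition 2 bounds the ACE by an interval of length below $0.027$. The floor in Proposition 1 is above $0.09$.

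### 3.3 From Bounds to a Polynomial

Proposition 2 does not reach the threshold, and it covers neither noncompliance on $F$ nor direct effects. For these we use a generating function. Fix $x$ and put

$$V_j=\frac{1\{W_j=x\}}{q_j(x)}-1,\qquad\text{so that }\ |E[V_j\mid U]|\le\rho .$$

**Step 1.** *Given two models with the same observed law, take the difference between their values of $E[\eta_x(W,U)\prod_j(1+tV_j)]$.* This is a polynomial in $t$. Its value at zero is the disagreement about $\psi_x$.

**Step 2.** *Use (A1)–(A3) to bound its growth in the complex plane.* Its logarithm can grow at rate about $\rho k$ on either side of the imaginary axis.

**Step 3.** *Use the first stage to show that it decays to the right.* Positive $t$ emphasizes configurations where $X=x$ is nearly certain, and the two models agree there.

If the decay on the right exceeds the growth on the left, the mean value inequality makes the value at zero exponentially small. Generating functions are used in a related way in population recovery (Polyanskiy et al., 2017; De et al., 2020). The effect of a high-order zero on a polynomial of limited degree is the subject of the theory of incomplete polynomials (Lorentz, 1977).

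## 4. Thresholds for Amplification

All conditions on the first stage in this section concern only the observed law of $(W,X)$.

### 4.1 Three Theorems

The first theorem assumes that enough agreement decides the treatment. For an integer $1\le s\le(k+1)/2$, the condition is

$$X=x\ \text{ whenever }\ D_x(W)<s,\qquad x=0,1.\tag{2}$$

At all other configurations, the treatment may depend on $U$ arbitrarily.

**Theorem 3.** *(a) If (2) holds and $\rho<\theta=s/k$, then*

$$\operatorname{width}(P)\le6K\exp\{-\tfrac12k(\theta-\rho)^{3/2}\}.$$

*(b) Let the witnesses be balanced, let $d=0$, and let $s/k\to\theta<\rho$. There is $c>0$ such that, for all large $k$, some model satisfies (2) and has $\operatorname{width}(P)\ge1-e^{-ck}$.*

For a majority vote, $\theta\to1/2$. The threshold is then $\rho=1/2$, that is, $\Gamma=9$.

The second theorem does not need the treatment to be certain anywhere.

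**Theorem 4.** *Suppose there are $\epsilon\ge0$ and $\kappa>2\rho$ such that, for $x=0,1$ and all $t\in[0,1]$,*

$$E\Big[1\{X\ne x\}\prod_{j}\frac{1+tV_j}{1+\rho t}\Big]\le e^{k(\epsilon-\kappa t)}.\tag{3}$$

*Then*

$$\operatorname{width}(P)\le6K\exp\Big\{-k\Big(\frac{(\kappa-2\rho)^2}{4\pi\kappa}-\frac\epsilon2\Big)\Big\}.$$

The third theorem concerns first stages that are at least as steep as a logistic curve:

$$P(X\ne x\mid W=w)\le\exp\{-\lambda(k/2-D_x(w))\}\qquad\text{for all }x,w.\tag{4}$$

This holds if $\operatorname{logit}P(X=1\mid W=w)=\lambda(\sum_jw_j-k/2)$ with $\lambda>0$. In that case each witness multiplies the observed odds of treatment by $e^\lambda$.

**Theorem 5.** *Let the witnesses be balanced and let $\lambda>0$.*

*(a) If (4) holds and $\rho\le\frac\lambda4(1-2\sqrt\lambda)$, then $\operatorname{width}(P)\le6K\exp\{-k\lambda^2/120\}$.*

*(b) If (4) holds and $\rho<\theta=\frac12-\frac{\log3}\lambda$, then $\operatorname{width}(P)\le6K\exp\{-\frac12k(\theta-\rho)^{3/2}\}$.*

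*(c) If $\rho\ge\tanh(\lambda/4)$, then for every $k$ some model with $d=0$ has exactly the logistic first stage above and $\operatorname{width}(P)=1$. If $\rho>1/2$, there are models with $d=0$ satisfying (4) whose widths tend to one.*

Let $\rho_c(\lambda)$ be the supremum of the $\rho$ for which the worst-case width under (4), with $d=0$, tends to zero. Condition (4) for one $\lambda$ implies it for all smaller ones. Hence

$$\rho_c(\lambda)>0\ \text{ for all }\lambda>0,\qquad\rho_c(\lambda)\sim\lambda/4\ \text{ as }\lambda\to0,\qquad\rho_c(\lambda)\to1/2\ \text{ as }\lambda\to\infty .$$

The inequality $\rho<\tanh(\lambda/4)$ is the same as $\Gamma<e^\lambda$. It is a condition of the kind introduced by Cornfield et al. (1959): the hidden odds ratio is too small to produce the observed one. Such a condition is normally used to argue that an association is partly causal, here the association between $W$ and $X$. For small $\lambda$, Theorem 5 shows that nearly the same condition identifies the effect of $X$ on $Y$ in the limit. For large $\lambda$ it does not suffice, because of the second barrier at $\Gamma=9$.

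### 4.2 Confidence Intervals

Let $\hat P$ be the empirical law of $n$ independent observations. Let $I$ be the smallest interval containing the ACE of every model whose observed law is within $\ell^1$ distance $\alpha^{-1}\sqrt{2^{k+2}/n}$ of $\hat P$. Put $q=\min\{1,\min_{j,x}q_j(x)\}$.

**Corollary 6.** *Under every model, $I$ covers the ACE with probability at least $1-\alpha$. Suppose also that Theorem 3(a), 4, 5(a) or 5(b) gives the bound $\Delta$, and that $n\ge16\alpha^{-2}(8/(q\rho)^2)^k$. Then, with probability at least $1-\alpha$, $I$ covers the ACE and has length at most $2\Delta+4(q\rho/2)^k$.*

When $\Delta$ decays exponentially and $q$ is bounded away from zero, accuracy $\delta$ is thus reached with $k=O(\log(1/\delta))$ witnesses and a sample size polynomial in $1/\delta$. We have not optimized the constants.

### 4.3 A Note on Always-takers and Never-takers

Conditions (2) and (4) exclude a fixed share of units who ignore the witnesses. Such units can be accommodated if the witnesses act on $(X,Y)$ only through their majority vote $A$, with $k$ odd. Apply Theorem 3 with $A$ as the treatment and $1\{X=x,Y=y\}$ as the outcome. For $\rho<1/2$, this recovers $P(X,Y\mid do(A))$ up to an exponentially small error. That is the table a perfectly randomized $A$ would give, and the bounds of Balke and Pearl (1997) can be applied to it.

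## 5. Marginally Independent Witnesses

In the examples behind Theorems 3(b) and 5(c), the confounder pushes many witnesses in the same direction. Suppose instead that the observed witnesses are independent fair coins. Each may still be almost determined by a hidden cause of $Y$, so their majority vote can be heavily confounded. In this case no threshold in $\rho$ remains, and the assignment rule need not be symmetric or monotone.

Call $F\subseteq\{0,1\}^k$ *$(m,\gamma)$-spread* if it has density at least $\gamma$ in every subcube obtained by fixing at most $m$ coordinates.

**Theorem 7.** *Consider balanced models with $d=0$ in which $W$ is uniform.*

*(a) For every $\rho\in(0,1)$ and $\gamma,\delta>0$ there are $m$ and $C$, not depending on $k$, with the following property. For each $(m,\gamma)$-spread set $F$ there is a function $\omega$, vanishing off $F$ and with $|\omega|\le C$, such that all these models satisfy*

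$$|E[\omega(W)Y]-\psi_x|\le\delta+C\,P(W\in F,\,X\ne x).$$

*(b) Suppose that fixing some $m$ witnesses at suitable values makes the treatment certain, and that $Y$ is a fair coin independent of $(W,X)$. Then $\operatorname{width}(P)\ge(\rho/(1+\rho))^m$.*

If $X=f(W)$, apply (a) to $f^{-1}(1)$ and $f^{-1}(0)$. When both sets are $(m,\gamma)$-spread, a difference of two weighted sample means estimates the ACE with root mean square error at most $2\delta+C/\sqrt n$.

By the central limit theorem, this covers weighted majorities whose largest weight is negligible relative to the Euclidean norm of the weights. Part (a) also covers first stages satisfying (4) with $\lambda\sqrt k\to\infty$, by taking $F=\{D_x<k/2\}$. The constants $m$ and $C$ come from a compactness argument and are not explicit.

## 6. Conclusion

Bounded confounding of an instrument need not impose a fixed loss of information. When the instruments are independent given the confounder and collectively strong, the loss can decay exponentially in their number. For voting rules we have located the exact boundary.

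Assumptions (A1)–(A3) cannot be verified from the data, and Proposition 1 shows that (A1) cannot simply be dropped. They are most plausible when a decision aggregates separately noisy inputs, such as test items or independent reviews.

We have determined $\rho_c(\lambda)$ only asymptotically at its two ends, and we have not found optimal sample sizes. It would also be useful to know how much conditional dependence among the witnesses can be tolerated.

## Appendix A. Proofs

**Proof of Proposition 1.** By symmetry, assume $P(X=0)\ge1/2$. Put $\delta=\rho/(1+\rho)$. Define a binary $U$ by

$$P(U=1\mid W,X)=\tfrac12\pm\delta\,1\{X=0\},$$

with one sign for each model, and factorize the joint law in the order $U,W,X$. Set $\eta_1=U$ and $\eta_0=1/2$. Both models give the stated observed law, and their ACEs are $\pm\delta P(X=0)$.

For fixed $u$, the probability $P(w\mid u)$ is proportional to $P(u\mid w)$. As $w$ varies, the latter stays in $[\frac12,\frac12+\delta]$ or stays in $[\frac12-\delta,\frac12]$. Any two values of $P(w\mid u)$ therefore have ratio at most $1/(1-2\delta)=(1+\rho)/(1-\rho)$. The same bound holds for the conditional odds of $W_j$ given $(U,W_A)$, which is the claim. ∎

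**Proof of Proposition 2.** We have

$$\Phi(p)=\sum_{v\in F}\ \prod_{j:v_j=x}p_j\prod_{j:v_j\ne x}(1-p_j).$$

A term contributes to $\omega(w)$ only if $w_j=x$ wherever $v_j=x$, which forces $w\in F$. So $\omega$ vanishes off $F$, and $E[\omega(W)Y]=E[\omega(W)\eta_x(U)]$.

By (A1), (A2) and multilinearity, $E[\omega(W)\mid U]$ is the value of $\Phi$ at a point of $[a,1]^k$. Since $\Phi$ is nondecreasing on the unit cube, this value lies in $[\Phi(a,\dots,a),1]$. Hence $E[\omega Y]\le\psi_x$, and likewise $E[\omega(1-Y)]\le1-\psi_x$. The length of the interval is $1-E\omega$. ∎

### Two Lemmas

For complex $t$, write

$$B(t)=\max\{|1+\rho t|,|1-\rho t|\},\qquad z=z(t)=\frac{1-t}{1+t}.$$

Then $B(t)\ge\max\{1,\rho|t|\}$, and $B(t)=|1+\rho t|$ when $\operatorname{Re}t\ge0$. The map $z$ takes the closed right half-plane, including infinity, onto the closed unit disc.

**Lemma 8.** *Let two models have observed laws $P,P'$ with $\|P-P'\|_1=\xi\le(q\rho/2)^k$, and fix $x$. There is a function $g$ with $|g(w)|\le P(X\ne x,W=w)$ such that the polynomial*

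$$G(t)=\frac1{3K}\sum_wg(w)\prod_j(1+tV_j(w))$$

*satisfies $|G(t)|\le B(t)^k$ for all $t\in\mathbb C$, and $|\psi_x-\psi'_x|\le3K|G(0)|+\xi$.*

**Proof.** Let $\nu(w)=E[1\{W=w\}\eta_x(w,U)]$, so that $\sum_w\nu(w)=\psi_x$. Splitting on whether $X=x$ gives

$$0\le\nu(w)-P(Y=1,X=x,W=w)\le P(X\ne x,W=w).$$

The same holds for $\nu'$ and $P'$. Hence

$$|\nu(w)-\nu'(w)|\le P(X\ne x,W=w)+\sum_{x',y}|P-P'|(w,x',y).$$

Let $g(w)$ be $\nu(w)-\nu'(w)$ truncated at $\pm P(X\ne x,W=w)$. Then $\|\nu-\nu'-g\|_1\le\xi$, which gives the last assertion.

By (A3), $\eta_x(w,U)=\sum_{|A|\le d}c_A(U)\prod_{j\in A}(2w_j-1)$. Each $|c_A|\le1$, as it is a Fourier coefficient of a function bounded by one. Multiply one term by $\prod_j(1+tV_j)$ and take the expectation given $U$. By (A1) the result factorizes. A factor with $j\notin A$ equals $1+tb_j$ with $|b_j|\le\rho$, so its modulus is at most $B(t)$. A factor with $j\in A$ has modulus at most $1+3|t|\le(4/\rho)B(t)$, because $E[|V_j|\mid U]\le3$. Therefore

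$$\Big|\sum_w\nu(w)\prod_j(1+tV_j(w))\Big|\le KB(t)^k,$$

and the same holds for $\nu'$.

Finally, $|1+tV_j|\le1+|t|/q\le2B(t)/(q\rho)$. The truncation thus changes the sum by at most $B(t)^k$, and $2K+1\le3K$. ∎

**Lemma 9.** *Let $G$ be a polynomial of degree at most $k$ with $|G|\le B^k$ on $\mathbb C$. Put $H(t)=G(t)/(1+\rho t)^k$.*

*(a) Let $\rho<\theta\le1$. Suppose $|H(t)|\le|z(t)|^{\theta k}$ whenever $\operatorname{Re}t\ge0$ and $|t|=\sqrt{\theta-\rho}$. Then $|G(0)|\le\exp\{-\frac12k(\theta-\rho)^{3/2}\}$.*

*(b) Let $\epsilon\ge0$ and $\kappa>2\rho$. Suppose $|H(t)|\le e^{k(\epsilon-\kappa t)}$ on $[0,1]$. Then $|G(0)|\le\exp\{k\epsilon/2-k(\kappa-2\rho)^2/(4\pi\kappa)\}$.*

**Proof.** The function $H$ is analytic and bounded by one on the closed right half-plane, including infinity. For $|y|<1$, termwise integration gives

$$\Lambda(y):=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log|1+ye^{i\phi}|\,d\phi=\frac1\pi\Big(y-\frac{y^3}9+\frac{y^5}{25}-\cdots\Big).$$

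So $\Lambda$ is odd, and $y-y^3/9\le\pi\Lambda(y)\le y$ for $0\le y<1$.

Apply the mean value inequality to $\log|G|$ on a circle of radius $r<1$. On the left half use $|G|\le|1-\rho t|^k$, and on the right half use $G=(1+\rho t)^kH$. The two explicit factors contribute $2k\Lambda(\rho r)$. Hence

$$\log|G(0)|\le\frac{2k\rho r}\pi+\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log|H(re^{i\phi})|\,d\phi.\tag{5}$$

(a) Take $r=\sqrt{\theta-\rho}$. The last term of (5) is at most $-2\theta k\Lambda(r)$. Thus

$$\log|G(0)|\le-\frac{2k}\pi\Big(1-\frac\theta9\Big)(\theta-\rho)^{3/2},$$

and $16/(9\pi)>1/2$.

(b) For $t\notin[-1,1]$, let $\varphi(t)$ be the solution of $t=(\varphi+1/\varphi)/2$ with $|\varphi|<1$. It is analytic and tends to zero at infinity, and $|\varphi|\to1$ as $t$ approaches $[-1,1]$. Taking real parts in the defining equation gives

$$\operatorname{Re}\varphi=\frac{2|\varphi|^2}{1+|\varphi|^2}\operatorname{Re}t.$$

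So $\operatorname{Re}\varphi$ extends continuously to $\mathbb C$. It equals $t$ on $[0,1]$ and zero on the imaginary axis. Since $2|t|\ge|\varphi|^{-1}-|\varphi|$, we also have

$$\frac{2|\varphi|^2}{1+|\varphi|^2}\ge1-\frac{1-|\varphi|^2}{2|\varphi|}\ge1-|t|.$$

The function $\log|H|+k\kappa\operatorname{Re}\varphi-k\epsilon$ is subharmonic on the right half-plane with $(0,1]$ removed. It is at most zero on the boundary and at infinity, and hence throughout. Therefore

$$\log|H(t)|\le k\epsilon-k\kappa(1-|t|)\operatorname{Re}t\qquad\text{for }\operatorname{Re}t\ge0.$$

Now (5) gives $\log|G(0)|\le k\epsilon/2-kr(\kappa-2\rho-\kappa r)/\pi$. Take $r=(\kappa-2\rho)/(2\kappa)$. ∎

In each upper bound below, we take two models with observed law $P$ and apply Lemma 8 with $\xi=0$. A bound on $|G(0)|$ for both values of $x$, multiplied by $6K$, then bounds the width.

### Deriving the Thresholds

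**Proof of Theorem 3(a).** By (2), $g(w)=0$ unless $D_x(w)\ge s$. Each dissenting witness contributes a factor $1-t$, so $G$ has a zero of order at least $s$ at $t=1$. Thus $H/z^s$ is analytic on the closed right half-plane, including infinity, and is bounded by one on the imaginary axis. The maximum principle gives $|H|\le|z|^s$, and Lemma 9(a) applies. ∎

**Proof of Theorem 3(b).** Let $a=(1-\rho)/(1+\rho)$. We first construct a real polynomial $\sigma(\zeta)=\sum_{i=0}^k\sigma_i\zeta^i$ with a zero of order at least $s$ at $a$, with $\sigma_k=1$, and with $\sum_{i<k}|\sigma_i|$ exponentially small.

Let $\mathcal H$ be the Hardy space of power series with square-summable coefficients, viewed inside $L^2$ of the unit circle. Put $b(\zeta)=(\zeta-a)/(1-a\zeta)$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the orthogonal complement $\mathcal K$ of $b^s\mathcal H$.

Since $|b|=1$ on the circle, $\|\Pi\zeta^n\|$ is the norm of the negative-frequency part of $\zeta^nb^{-s}$. For $a<r<1$, the minimum of $|b|$ on $|\zeta|=r$ is $b(r)$. Integrating over that circle bounds the coefficient of $\zeta^{-l}$ by $r^{n+l}b(r)^{-s}$. Consequently

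$$\varepsilon^2:=\sum_{n\ge k}\|\Pi\zeta^n\|^2\le\frac{r^{2k}\,b(r)^{-2s}}{(1-r^2)^2}.$$

We have $b(1)=1$, $b'(1)=1/\rho$ and $\theta<\rho$. So we can fix $r$ close to one with $r\,b(r)^{-\theta}<1$. Then $\varepsilon$ is exponentially small in $k$.

Let $L$ be truncation to degrees below $k$. For $f\in\mathcal K$, the $n$th coefficient of $f$ is $\langle f,\Pi\zeta^n\rangle$, so $\|f-Lf\|\le\varepsilon\|f\|$. Thus $\Pi L$ is within $\varepsilon$ of the identity on $\mathcal K$, and there is $f\in\mathcal K$ with

$$\Pi Lf=\Pi\zeta^k,\qquad\|f\|\le\varepsilon/(1-\varepsilon).$$

The polynomial $\zeta^k-Lf$ lies in $b^s\mathcal H$, so it has the required zero. Taking real parts of its coefficients preserves that zero, since $a$ is real. The resulting $\sigma$ has $\sum_{i<k}|\sigma_i|\le\sqrt k\,\varepsilon/(1-\varepsilon)$.

We now build the models. Let $U$ consist of a type $i$, drawn with probability $|\sigma_i|/\|\sigma\|_1$, and a uniformly chosen set of $i$ witnesses. Given $U$, the witnesses are independent. Those in the set equal one with probability $(1-\rho)/2$, and the others with probability $(1+\rho)/2$. Let $X=1\{D_1(W)<s\}$. This satisfies (2), because $2s\le k+1$.

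Write $Q_i$ for the law of $W$ given type $i$, and put $g=\sum_i\sigma_iQ_i$. Computing $\sum_wg(w)\prod_j(1+t(2w_j-1))$ in two ways gives

$$(1+t)^k\sum_wg(w)z^{D_1(w)}=(1+\rho t)^k\,\sigma\Big(\frac{1-\rho t}{1+\rho t}\Big).$$

The right side vanishes to order at least $s$ at $t=1$, which is $z=0$. Since $g(w)$ depends only on $D_1(w)$, it follows that $g(w)=0$ whenever $D_1(w)<s$.

Take $\eta_1=1\{\sigma_i>0\}$ in one model and $\eta_1=1\{\sigma_i<0\}$ in the other, with $\eta_0=1/2$ in both. Their values of $P(Y=1,X=1,W=w)$ differ by $1\{D_1(w)<s\}\,g(w)/\|\sigma\|_1=0$. So the observed laws agree. The ACEs differ by $\sigma(1)/\|\sigma\|_1$, which is exponentially close to one. ∎

**Proof of Theorem 4.** For $t\in[0,1]$, every factor $1+tV_j$ is nonnegative. Hence $|H(t)|$ is at most the left side of (3), and Lemma 9(b) applies. ∎

**Proof of Theorem 5.** Here $V_j=\pm1$ and $k/2-D_x=\frac12\sum_jV_j$.

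(a) The hypothesis forces $\lambda<1/4$. Put $\ell=\tanh(\lambda/2)$ and $b_j=E[V_j\mid U]$. By (4) and (A1), the left side of (3) is at most the expectation of a product of $k$ nonnegative factors

$$\frac{E[e^{-\lambda V_j/2}(1+tV_j)\mid U]}{1+\rho t}=\cosh(\lambda/2)\,\frac{1-\ell t+b_j(t-\ell)}{1+\rho t}\le\exp\Big\{\frac{\lambda^2}8+\rho\ell-\frac{\ell t}{1+\rho}\Big\}.$$

So (3) holds with $\epsilon=\lambda^2/4$ and $\kappa=\ell/(1+\rho)$. From $\tanh y\ge y-y^3/3$ and $\rho\le\lambda/4$, we get $\frac\lambda2(1-\frac\lambda3)\le\kappa\le\frac\lambda2$. Hence

$$\kappa-2\rho\ge\frac\lambda2\Big(2\sqrt\lambda-\frac\lambda3\Big)\ge\frac{11}{12}\lambda^{3/2}.$$

The rate in Theorem 4 is therefore at least $\big(\frac{121}{288\pi}-\frac18\big)\lambda^2>\lambda^2/120$.

(b) The hypothesis forces $e^{-\lambda}<1/9$. As a function of $z$,

$$H=\frac1{3K}\Big(\frac2{1+\rho+(1-\rho)z}\Big)^k\sum_wg(w)z^{D_x(w)}.$$

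On $|z|=e^{-\lambda}$, the sum has modulus at most $e^{-\lambda k/2}$ by (4), and the fraction in parentheses has modulus below 3. So $|H|\le3^ke^{-\lambda k/2}=|z|^{\theta k}$ on that circle.

On $|z|=1$ we have $|H|\le1$. By the three-circles theorem, $|H|\le|z|^{\theta k}$ on the annulus between the two circles. If $|t|=\sqrt{\theta-\rho}<4/5$, then $|z|>1/9$. So Lemma 9(a) applies.

(c) Let $U$ be a fair coin and $X=U$. Given $U$, let the witnesses independently equal $U$ with probability $(1+\tanh(\lambda/4))/2$. Bayes' rule gives $\operatorname{logit}P(X=1\mid W=w)=\lambda(\sum_jw_j-k/2)$. The values $\eta_{1-u}(u)$ do not affect the observed law. Varying them moves the ACE over an interval of length one.

For the second assertion, use Theorem 3(b) with $s=\lceil k/2\rceil$. For this $s$, condition (2) implies (4). ∎

**Proof of Corollary 6.** There are $2^{k+2}$ cells, so $E\|\hat P-P\|_1\le\sqrt{2^{k+2}/n}$. By Markov's inequality, the true model is among those defining $I$ with probability at least $1-\alpha$.

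On that event, the condition on $n$ puts the observed law of every such model within $\xi\le(q\rho/2)^k$ of $P$. The proofs above use the first stage only through $|g(w)|\le P(X\ne x,W=w)$, so they apply to Lemma 8 with this $\xi$. Every point of $I$ is thus within $\Delta+2(q\rho/2)^k$ of the true ACE. ∎

### Deriving Bounded Weights

Code the witnesses as $\pm1$, and identify functions on the cube with multilinear polynomials $h=\sum_A\hat h(A)\prod_{j\in A}w_j$. Let $T$ multiply $\hat h(A)$ by $\rho^{|A|}$. Write $\operatorname{Inf}_j(h)=\sum_{A\ni j}\hat h(A)^2$. Below, $W$ is uniform and $Z$ is a standard Gaussian vector.

We use two published facts about a multilinear polynomial $Q$ of degree at most $L$ (O'Donnell, 2014, Sections 9.1 and 11.6).

* Bonami's inequality: $EQ(W)^4\le9^L(EQ(W)^2)^2$.
* The invariance principle of Mossel et al. (2010): for $f\in C^4(\mathbb R)$,
$$|Ef(Q(W))-Ef(Q(Z))|\le\|f^{(4)}\|_\infty\,9^L\sum_j\operatorname{Inf}_j(Q)^2.$$

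**Lemma 10.** *For $\rho\in(0,1)$ and $\gamma,\delta>0$ there is $\varepsilon_0>0$ with the following property. In any dimension, if $\sum_A\hat h(A)^2\le1$ and $|\hat h(\emptyset)|>\delta/2$, then $P(|Th(Z)|\le2\varepsilon_0)\le\gamma/4$.*

**Proof.** Otherwise there are such polynomials $h_n$ with $P(|Th_n(Z)|\le1/n)>\gamma/4$. Let $Z'$ be an independent copy of $Z$, and set

$$\Xi_n(\phi)=Th_n(Z\cos\phi+Z'\sin\phi)=\sum_lc_le^{il\phi}.$$

This is a stationary process on the circle, and $\Xi_n(0)$ and $\Xi_n(\pi/2)$ are independent. The homogeneous part of degree $e$ contributes only to frequencies $|l|\le e$. Contributions of different degrees are orthogonal. Hence

$$E\sum_l\rho^{-2|l|}|c_l|^2\le\sum_A\hat h_n(A)^2\le1.$$

The sets $\{\sum_l\rho^{-2|l|}|c_l|^2\le M\}$ are compact in the uniform norm and consist of real-analytic functions. A subsequence of $\Xi_n$ therefore converges in law to a stationary process $\Xi$ with real-analytic paths. In the limit, $\Xi(0)$ and $\Xi(\pi/2)$ are independent, and $p:=P(\Xi(0)=0)\ge\gamma/4$. Second moments are bounded, so $|E\,\Xi(0)|\ge\delta/2$.

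An analytic path on the circle is either identically zero or has finitely many zeros. Stationarity and Fubini's theorem give $p=P(\Xi\equiv0)$. Independence then gives $p\le p^2$, so $p=1$. This contradicts $E\,\Xi(0)\ne0$. ∎

**Lemma 11.** *For $\rho\in(0,1)$ and $\gamma,\delta>0$ there are $m$ and $C$ such that, for every $(m,\gamma)$-spread set $F$ and every $h$ with $|h|\le1$ on the cube,*

$$|Eh(W)|\le\delta+C\,E\big[1_F(W)\,|Th(W)|\big].$$

**Proof.** Take $\varepsilon_0$ from Lemma 10. Fix a smooth $f$ with values in $[0,1]$, equal to one on $[-\varepsilon_0,\varepsilon_0]$ and zero outside $[-2\varepsilon_0,2\varepsilon_0]$.

Let $g=Th$, and let $Q$ be its part of degree at most $L$. Put $J=\{j:\operatorname{Inf}_j(Q)>\tau\}$. The influences of $Q$ sum to at most $L$, so $|J|\le L/\tau$. For $v\in\{\pm1\}^J$, let $g_v$ and $Q_v$ be the restrictions obtained by setting $W_J=v$. Then $g_v=Th_v$ for some $h_v$ with $|h_v|\le1$, since $T$ is a product of averaging operators, one for each coordinate.

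Each coefficient of $Q_v$ is a polynomial in $v$ of degree at most $L$. By the inequalities of Minkowski and Bonami,

$$E_v\operatorname{Inf}_j(Q_v)^2\le9^L\operatorname{Inf}_j(Q)^2\qquad\text{for }j\notin J.$$

Also $E_v\|g_v-Q_v\|_2^2\le\rho^{2L}$, for either Boolean or Gaussian inputs. Put $e_v=|Ef(g_v(W))-Ef(g_v(Z))|$. The invariance principle gives

$$E_ve_v\le2\|f'\|_\infty\rho^L+\|f^{(4)}\|_\infty81^LL\tau.$$

Choose $L$, and then $\tau$, to make this at most $\gamma\delta/4$. Set $m=\lceil L/\tau\rceil$.

Call $v$ *bad* if $|Eg_v|>\delta/2$. We have $1_F\le f(g)+1_F|g|/\varepsilon_0$ pointwise. For bad $v$, Lemma 10 therefore gives

$$\gamma\le P(W\in F\mid W_J=v)\le\frac\gamma4+e_v+\frac{E[1_F|g|\mid W_J=v]}{\varepsilon_0}.$$

Averaging over bad $v$ yields

$$P(v\text{ is bad})\le\frac\delta3+\frac{4}{3\gamma\varepsilon_0}E[1_F|g|].$$

Finally, $|Eh|=|Eg|\le\delta/2+P(v\text{ is bad})$. Take $C=4/(3\gamma\varepsilon_0)$. ∎

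**Proof of Theorem 7.** (a) Let $\omega$ range over functions that vanish off $F$ and are bounded by $C$. Since $T$ is self-adjoint, Lemma 11 gives

$$\max_{|h|\le1}\min_\omega E[h(1-T\omega)]\le\delta.$$

By the minimax theorem, one such $\omega$ has $E|1-T\omega|\le\delta$.

In any of the models considered, the pair $(U,W)$ can be generated in two stages. Given $U$, draw independent signs $R_j$ with means $E[W_j\mid U]/\rho$. Then draw independent signs $W_j$ with means $\rho R_j$. We have $E\prod_{j\in A}W_j=\rho^{|A|}E\prod_{j\in A}R_j$ for every $A$, so $R$ is uniform because $W$ is. Thus

$$|E[\omega(W)\eta_x(U)]-\psi_x|=|E[(T\omega(R)-1)\eta_x(U)]|\le\delta.$$

Replacing $\eta_x(U)$ by $Y$ changes the first expectation by at most $C\,P(W\in F,X\ne x)$.

(b) Suppose that $X\ne x$ on the subcube $S=\{w:w_J=v\}$, where $|J|=m$. Take $U=R$ uniform, draw $W$ from $R$ as above, and draw $X$ from $P(X\mid W)$. Set $\eta_{1-x}=1/2$ and

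$$\eta_x(R)=\frac12\pm\frac12\prod_{j\in J}\frac{\rho+v_jR_j}{1+\rho}\in[0,1].$$

Then

$$E[\eta_x(R)\mid W]=\frac12\pm\frac12\Big(\frac{2\rho}{1+\rho}\Big)^m1_S(W).$$

This equals $1/2$ wherever $X=x$ can occur, so both signs give the stated observed law. The two values of $\psi_x$ differ by $(\rho/(1+\rho))^m$. ∎
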